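\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,enumerate}

\newtheorem{Th}{\bf THEOREM}[section]
\newtheorem{Def}{\bf DEFINITION}[section]
\newtheorem{Pro}{\bf PROPOSITION}[section]
\newtheorem{St}{\bf STATEMENT}[section]
\newtheorem{Rq}{\bf REMARK}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\cl}{\overline}
\newcommand{\fin}{\hfill$\square$\medskip}

\title{Linear differential expressions as operators\\ on set-valued maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient is a preclosed operator in Samborski's spaces $C_{cm}$ and $C_{ae}$ of set-valued maps. We ask which other linear differential operators are preclosed. In $C_{ae}$ all of them are. In $C_{cm}$ a scalar second order operator with smooth coefficients is preclosed if and only if it is tangent to a two-dimensional foliation wherever its symbol is indefinite. A strictly hyperbolic operator of order at least two is preclosed only in the plane, and there it always is. A homogeneous system with constant coefficients and constant rank is preclosed if and only if the kernel of its symbol is constant. In particular the divergence, the curl and the wave operator in two or more space variables have no closure.
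\end{abstract}

{\bf Key words}: functional metric spaces, extension by closure, Baire category, peak functions, hyperbolic operators.

{\bf AMS Subject Classification}: 46E05, 54C60, 47F05, 35L10, 35H10.

\setcounter{section}{-1}
\section{Introduction.}

In \cite{S1} Samborski obtains Clarke's gradient by closing the classical one. He uses two metric spaces of bounded functions, whose elements can be viewed as set-valued maps. In $C_{cm}$ two functions are identified if they agree on a comeager set, and in $C_{ae}$ if they agree almost everywhere. The construction starts from the fact that the gradient is preclosed: the limit of the gradients of $u_j$, if it exists, depends only on the limit of $u_j$. For which linear differential operators $L$ is the same true?

In $C_{ae}$ it is true for every $L$ with smooth coefficients, since convergence there implies convergence of distributions. In $C_{cm}$ the limit of a sequence is fixed by its behaviour on a comeager set, which may have measure zero. The answer then depends on the geometry of $L$, and we find it for three classes.

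A scalar operator of order at most two, with no assumption on type or degeneracy, is preclosed exactly when it acts along the leaves of a two-dimensional foliation wherever its symbol is indefinite (Theorem 4.1). A strictly hyperbolic operator of order $m\geq2$ in $n\geq 2$ variables is preclosed exactly when $n=2$ (Theorem 3.1). Among homogeneous systems with constant coefficients and constant rank, the class to which the gradient belongs, the preclosed ones are those which become elliptic when the unknowns that do not occur are discarded (Theorem 5.1). We do not classify arbitrary operators of order three or more.

The wave operator shows both sides of the matter. In one space variable it is $\pa_1\pa_2$, and the integral of $\pa_1\pa_2u$ over a rectangle is an alternating sum of the values of $u$ at the corners. The corners can be placed in any given comeager set, so the operator is preclosed. In two space variables there are the solutions $J_0(\lambda\|x\|)\cos\lambda t$. Their average over a long interval of values of $\lambda$ is a solution equal to $1$ at the origin and small away from it. By adding such peaks we can move the values of a function at a dense set of points without changing $\Box u$. We obtain in this way a single element of $C_{cm}$ that is both a limit of smooth solutions of $\Box u=0$ and a limit of smooth solutions of $\Box v=1$.

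Lower order terms matter as well. In $\R^3$ the operators $\pa_1\pa_2$ and $\pa_1^2+\pa_2^2+\pa_3$ are preclosed, while $\pa_1\pa_2+\pa_3$ is not.

The closest earlier work is \cite{S1} and Samborski's study \cite{S2} of extensions of first order expressions, in connection with viscosity solutions. The elements of $C_{cm}(X,\R)$ are the bounded Hausdorff continuous functions of Sendov \cite{Se}. Such functions appear in the order completion method \cite{OR,AR}, but there the domain is completed in an order that depends on the operator, and our question does not arise. We know of no earlier classification of this kind.

Several of our tools are classical. Peaks are obtained by duality, as in Bishop's theory of peak points \cite{B}. They come from focusing, a familiar reason for the failure of uniform estimates for waves \cite{Li}. We detect focusing with Lax's oscillatory solutions \cite{La} and Wiener's averaging; for related results on vector measures see \cite{RW,VS}. One step in Section 3 follows the regularity theory of functional equations \cite{J}. From \cite{S1} we need only the definitions.

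\section{Preliminaries and Notations.}

Let $\Omega\subset\R^n$ be open, and let $X$ be a bounded open set with $\cl X\subset\Omega$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the euclidean product and norm, and $co\,A$ for the convex hull of $A$. ``Smooth'' means $C^\infty$.

We recall the definitions of \cite{S1}. The space $C_{cm}(X,\R^N)$ consists of the bounded maps whose points of continuity form a comeager set, taken modulo equality on a comeager set. For $f\in C_{cm}(X,\R)$ let $f_k^-$ be the greatest $k$-lipschitzian minorant of $f$, and $f_k^+$ the least $k$-lipschitzian majorant. The metric is
$$s(f,g)=\sup_{k\in\mathbb N}\max\{h(f_k^-,g_k^-),\,h(f_k^+,g_k^+)\},$$
where $h$ is the Hausdorff distance between the closures of the graphs. For vector-valued maps $s(f,g)=\sup_{\|\xi\|=1}s(\langle f,\xi\rangle,\langle g,\xi\rangle)$. Uniform convergence implies convergence in $s$. The space $C_{ae}$ is defined in the same way, with sets of full measure in place of comeager sets. Its metric is obtained by adding the $L^1$ distance to $h$.

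Let $L=\sum_{|\alpha|\leq m}A_\alpha(x)\pa^\alpha$, where the $A_\alpha$ are smooth real $N'\times N$ matrices on $\Omega$. The operator is {\sl scalar} if $N=N'=1$. Its domain is the set of $u\in C^m(X,\R^N)$ with $u$ and $Lu$ bounded. We say that $L$ is {\sl preclosed on $X$} if the relations
\begin{equation}\label{pre}
u_j\to f,\quad v_j\to f,\quad Lu_j\to F,\quad Lv_j\to G
\end{equation}
imply $F=G$. The convergence is that of $C_{cm}$ unless $C_{ae}$ is mentioned. Our counterexamples will be smooth on $\cl X$, so the results are the same for this smaller domain.

\begin{St}\label{conv}
Let bounded continuous maps $u_j$ converge to $f$ in $C_{cm}$ or in $C_{ae}$. Then they are uniformly bounded. If $x$ is a point of continuity of a representative $\varphi$ of $f$ and $\ep>0$, then there is a neighborhood of $x$ on which $\|u_j-\varphi(x)\|\leq\ep$ for all large $j$.
\end{St}

{\sl Proof.} We may take $N=1$. For a $k$-lipschitzian $\psi$ we have $|\psi-\psi'|\leq(k+1)h(\psi,\psi')$. Hence $(u_j)_k^\pm\to f_k^\pm$ uniformly for each $k$. For large $k$ the function $\varphi$, and therefore also $f_k^\pm$, differs from $\varphi(x)$ by at most $\ep/2+k\|\cdot-x\|$. It remains to use $(u_j)_k^-\leq u_j\leq(u_j)_k^+$. \fin

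A locally bounded measurable map $w$ has {\sl essential limit} $c$ at $x$ if, for every $\ep>0$, we have $\|w-c\|\leq\ep$ almost everywhere near $x$.

\begin{Def}
The map $w$ is {\sl negligible} if it has essential limit $0$ at every point of a comeager set. A {\sl ghost} for $L$ on a nonempty open set $U$ is a negligible $w\in L^\infty(U,\R^N)$ such that the distribution $Lw$ belongs to $L^\infty$ and $\langle Lw,\eta\rangle\geq1$ almost everywhere, for some fixed vector $\eta$.
\end{Def}

Negligibility is preserved by finite sums, translations, multiplication by continuous functions and composition with submersions. A negligible function cannot be $\geq1$ almost everywhere on an open set. A continuous negligible map is zero, so a ghost is never continuous. The restriction of a ghost to an open subset is a ghost.

\begin{Pro}\label{ghost}
Suppose that $L$ is not preclosed on $X$. Then $L$ has a ghost on some open set $U\subset X$ with the following further property. If $U_1\times U_2\subset U$ is a box in some smooth coordinates, and $L$ contains no derivatives along $U_2$, then the operator induced on some slice $U_1\times\{z\}$ has a ghost.
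\end{Pro}

{\sl Proof.} Suppose that (\ref{pre}) holds with $F\neq G$. Representatives of $F$ and $G$ differ at a common point of continuity. Put $w_j=u_j-v_j$. By Statement \ref{conv}, $w_j$ and $Lw_j$ are uniformly bounded, and there are $\eta$ and an open set $U$ such that $\langle Lw_j,\eta\rangle\geq1$ on $U$ for large $j$.

Let $Y$ be the set of points of continuity of a representative of $f$. For $x\in Y$ and $\ep>0$ we have $\|w_j\|\leq\ep$ on a fixed neighborhood of $x$ for large $j$. Hence any weak-$*$ limit point of $(w_j)$ in $L^\infty(U)$ is a ghost. By the Kuratowski--Ulam theorem \cite[Ch.~15]{O}, $Y$ is comeager in some slice $U_1\times\{z\}$. The same argument applies to the restrictions of the $w_j$ to this slice. \fin

\begin{Pro}
Every operator $L$ is preclosed in $C_{ae}$.
\end{Pro}

{\sl Proof.} Otherwise the preceding argument gives a ghost which has essential limit $0$ almost everywhere. Such a map is zero, a contradiction. \fin

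\section{Peaks in $C_{cm}$.}

All our negative results come from the following theorem.

\begin{Th}\label{peak}
Let $X$ be a ball, $E$ a subspace of $\R^N$, and ${\cal U}$ a linear space of smooth maps $\cl X\to E$. Suppose that whenever finite Borel measures $\mu$ and $\tau$ on $\cl X$, with values in $E$ and $\R^{N'}$, satisfy
\begin{equation}\label{dual}
\int\langle u,d\mu\rangle=\int\langle Lu,d\tau\rangle\qquad(u\in{\cal U}),
\end{equation}
the measure $\mu$ has no atom in $X$.

Then for any smooth $u_0,v_0:\cl X\to E$ and any $\sigma>0$ there are sequences $u_j\in u_0+{\cal U}$ and $v_j\in v_0+{\cal U}$ with the same limit in $C_{cm}(X,\R^N)$, such that $Lu_j$ and $Lv_j$ converge uniformly, to maps within $\sigma$ of $Lu_0$ and $Lv_0$ respectively. In particular $L$ is not preclosed on $X$, unless it annihilates all smooth maps $\cl X\to E$.
\end{Th}

{\sl Proof.} We first produce the peaks.

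\begin{St}\label{bump}
Let $x^0\in X$, $e\in E$ and $\rho>0$. There are $w\in{\cal U}$ and a continuous $\beta:\cl X\to[0,1]$, equal to $1$ at $x^0$ and supported in a prescribed neighborhood of $x^0$, such that $\|w-\beta e\|<\rho$ and $\|Lw\|<\rho$ on $\cl X$.
\end{St}

{\sl Proof.} Otherwise the convex set of pairs $(\beta e,0)$ is at a positive distance from the subspace of pairs $(w,Lw)$ in $C(\cl X,E\times\R^{N'})$. The Hahn--Banach theorem gives $\mu,\tau$ satisfying (\ref{dual}) and $\int\beta\langle e,d\mu\rangle\geq1$ for all admissible $\beta$. Shrinking the support of $\beta$ we get $\langle e,\mu(\{x^0\})\rangle\geq1$, contrary to the hypothesis. \fin

For continuous $u,v$ and $\delta>0$, the {\sl tube} $T=T(u,v,\delta)$ assigns to $x\in\cl X$ the closed $\delta$-neighborhood in $\R^N$ of the segment $[u(x),v(x)]$. Call $T$ {\sl $\ep$-pinched} if for every $x\in\cl X$ there are $x',x''\in X$ within $\ep$ of $x$ such that $T(x')$ and $T(x'')$ have diameter less than $\ep$, and $T(x)$ lies in the $\ep$-neighborhood of $co(T(x')\cup T(x''))$.

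\begin{St}\label{pinch}
Let $u,v:\cl X\to E$ be smooth and let $\delta,\ep>0$. There are $u'\in u+{\cal U}$, $v'\in v+{\cal U}$ and $\delta'>0$ such that $T'=T(u',v',\delta')$ is $\ep$-pinched and contained in $T(u,v,\delta)$, while $\|L(u'-u)\|\leq\ep$ and $\|L(v'-v)\|\leq\ep$.
\end{St}

{\sl Proof.} Fix $0<\rho<\min(\delta,\ep)/7$. Choose $\ell\in(0,\ep)$ so that $u$ and $v$ vary by at most $\rho$ over distances at most $\ell$. Take two disjoint finite subsets $S,S'$ of $X$, each $\ell$-dense in $\cl X$.

At each $z\in S$ apply Statement \ref{bump} with $e=u(z)-v(z)$, and at each $z\in S'$ with $e=v(z)-u(z)$. Take the supports of the $\beta_z$ pairwise disjoint and within $\ell$ of their points $z$, and make the sum of all the errors less than $\rho$. Put
$$u'=u+\sum_{z\in S'}w_z,\qquad v'=v+\sum_{z\in S}w_z,\qquad\delta'=\rho .$$
Both $u'(x)$ and $v'(x)$ are within $3\rho$ of $[u(x),v(x)]$. So $T'(x)$ is within $4\rho$ of this segment, which gives the inclusion. At $z\in S$ both $u'$ and $v'$ are within $\rho$ of $u(z)$, and at $z\in S'$ both are within $\rho$ of $v(z)$. Thus $T'$ has diameter at most $4\rho$ on $S\cup S'$. If $x'\in S$ and $x''\in S'$ are within $\ell$ of $x$, then $T'(x)$ is within $6\rho$ of $co(T'(x')\cup T'(x''))$. \fin

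Start from $T(u_0,v_0,1)$ and apply Statement \ref{pinch} repeatedly, with $\ep_j=2^{-j}\sigma$. We obtain decreasing $\ep_j$-pinched tubes $T_j=T(u_j,v_j,\delta_j)$, and $Lu_j$, $Lv_j$ converge as required.

Choose $\varphi(x)\in\bigcap_jT_j(x)$ for each $x$. For every $\ep>0$, the set of $x\in X$ such that some $T_j(x)$ has diameter less than $\ep$ is open and dense. At a point lying in all these sets $\varphi$ is continuous, because the $T_j$ are continuous. Hence $\varphi$ defines an element $f$ of $C_{cm}(X,\R^N)$.

For a unit vector $\xi$ let $a_j(x)$ and $b_j(x)$ be the minimum and the maximum of $\langle\cdot,\xi\rangle$ on $T_j(x)$. The pair $(a_j,b_j)$ is $2\ep_j$-interlaced in the sense of the Appendix. For fixed $j$ these functions are bounded and continuous uniformly in $\xi$. So the integer $K=K_j$ of Theorem A1 can be chosen independently of $\xi$, and that theorem gives
$$\max\{s(u_i,f),s(v_i,f)\}\leq\max\{2(K_j+1)\ep_i,\ 8\ep_j\}\qquad(i\geq j).$$
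Letting first $i$ and then $j$ tend to infinity, we see that $u_i\to f$ and $v_i\to f$. For the last assertion take $u_0=0$, $Lv_0\neq0$ and $\sigma$ small. \fin

\section{Simple characteristics in $C_{cm}$.}

Let $L$ be scalar, of order $m$, with principal symbol $p(x,\xi)$. A {\sl characteristic} at $x$ is a real $\xi\neq0$ with $p(x,\xi)=0$. It is {\sl simple} if $\pa_\xi p(x,\xi)\neq0$, and the line spanned by this vector is then a {\sl ray direction} at $x$. The operator is {\sl strictly hyperbolic} if at each $x$ there is a covector $\nu$ with $p(x,\nu)\neq0$ such that $t\mapsto p(x,\xi+t\nu)$ has $m$ distinct real roots for every $\xi\notin\R\nu$.

\begin{Th}\label{rays}
\begin{enumerate}[i)]
\item If there are infinitely many ray directions at $x_*$, then $L$ is not preclosed on any sufficiently small ball centred at $x_*$.
\item If $n=2$, $m\geq2$ and all characteristics are simple, then $L$ has no ghost on any open set. Hence it is preclosed on every $X$.
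\item Let $L$ be strictly hyperbolic and $m\geq2$. If $n=2$, it is preclosed on every $X$. If $n\geq3$, it is not preclosed on the sufficiently small balls centred at any given point.
\end{enumerate}
\end{Th}

{\sl Proof.} Let $\phi$ be a smooth real function with $p(x,d\phi)=0$. Then
$$e^{-i\lambda\phi}L(e^{i\lambda\phi}a)=\sum_{l=1}^m(i\lambda)^{m-l}L_la,$$
where the $L_l$ are differential operators. The operator $L_1$ is the sum of a smooth function and the vector field $H=\sum_k\pa_{\xi_k}p(x,d\phi)\pa_k$.

\begin{St}\label{wkb}
Suppose that $\phi$ is defined on a box containing $\cl X$, in coordinates $(t,y)$ in which $H$ is a nonvanishing multiple of $\pa_t$. Let $\gamma$ be the $t$-line through $x^0\in X$, and let $a$ solve $L_1a=0$ on $\gamma$ with $a(x^0)=1$. If (\ref{dual}) holds for all smooth $u$, then $\int_\gamma a\,d\mu=0$.
\end{St}

{\sl Proof.} Write $x^0=(t^0,y^0)$. Solve $L_1a_0=0$ with $a_0(t^0,y)=\chi(y)$, for a smooth function $\chi$. Then solve successively the ordinary differential equations $L_1a_k=-\sum_{l=2}^{k+1}L_la_{k+1-l}$, for $1\leq k\leq m-1$. The function $u_\lambda=e^{i\lambda\phi}\sum_k(i\lambda)^{-k}a_k$ satisfies $Lu_\lambda=O(1/\lambda)$ uniformly on $\cl X$. By (\ref{dual}),
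$$\int e^{i\lambda(\phi-\phi(x^0))}a_0\,d\mu\longrightarrow0\qquad(\lambda\to\infty).$$
Averaging in $\lambda$ shows that the integral of $a_0\,d\mu$ over $\{\phi=\phi(x^0)\}$ is zero. This set contains $\gamma$, since $H\phi=mp(x,d\phi)=0$. Now let $\chi$ converge boundedly to the indicator of $\{y^0\}$. \fin

i) The simple characteristics at $x_*$ form a semialgebraic manifold, which has finitely many components. Hence the ray direction has a nonzero derivative at one of them, say $\xi_*$. We may suppose that near $(x_*,\xi_*)$ the equation $p=0$ reads $\xi_1=\Lambda(x,\xi')$, where $\xi=(\xi_1,\xi')$. The ray direction is spanned by $(1,-\pa_{\xi'}\Lambda)$. So there are a vector $\zeta$ and an index $l$ such that the derivative of $\pa_{\xi_l}\Lambda$ along $\zeta$ is nonzero at $(x_*,\xi_*')$.

For $x^0$ near $x_*$ and small $\theta$, solve
$$\pa_1\phi=\Lambda(x,\pa_{x'}\phi),\qquad\phi=\langle x',\xi'_*+\theta\zeta\rangle\ \hbox{ on }\ \{x_1=x_1^0\}.$$
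By the method of characteristics, the solution and a flow box for $H$ with $t=x_1$ exist on a fixed neighborhood of $x_*$, and depend smoothly on $(x^0,\theta)$. The line $\gamma_\theta$ through $x^0$ has an equation
$$x'=(x^0)'+(x_1-x_1^0)\,V(x_1,x^0,\theta),$$
where $V$ is smooth and $V(x_1^0,x^0,\theta)=-\pa_{\xi'}\Lambda(x^0,\xi_*'+\theta\zeta)$. Hence $\pa_\theta V_l\neq0$ when $\theta$ is small and $x^0$, $x$ lie in the closure of a small ball $X$ centred at $x_*$.

It follows that in $\cl X$ the curves $\gamma_\theta$ meet one another only at $x^0$. So $|\mu|(\gamma_\theta\setminus\{x^0\})=0$ for all but countably many $\theta$, and Statement \ref{wkb} gives $\mu(\{x^0\})=0$. This holds for every $x^0\in X$. Apply Theorem \ref{peak}, with ${\cal U}$ the space of all smooth functions.
\medskip

ii) Let $w$ be a ghost on $U$. Changing $w$ by a constant factor, we may assume that $g=Lw\geq1$. We shall shrink $U$ several times, keeping it connected. The characteristics are the multiples of $d\phi_1,\ldots,d\phi_d$ $(d\geq0)$, where the $\phi_i$ are smooth and have pairwise independent nonzero differentials.

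Fix $i$ and take coordinates $(t,y)$ with $y=\phi_i$. Write $L=\sum c_{kl}\pa_t^k\pa_y^l$. Then $c_{0m}=0$ and $c_{1,m-1}\neq0$. Choose a smooth $\rho_i>0$ with $c_{1,m-1}\pa_t\rho_i+c_{0,m-1}\rho_i=0$. This choice gives
\begin{equation}\label{normal}
L(\rho_iv)=E_i\pa_tv+\sum_{l=0}^{m-2}r_{il}\,\pa_y^lv,
\end{equation}
where the $r_{il}$ are smooth, $E_i$ has order $m-1$, and the principal symbol of $E_i$ does not vanish at $\pm dy$.

On a small rectangle in these coordinates put $Mv(y)=\int\chi(t)v(t,y)\,dt$, where $\chi\geq0$ is a test function with integral $1$. For $k\neq i$ we have $\pa_t\phi_k\neq0$. Taking $\phi_k$ as the variable of integration, we see that
\begin{equation}\label{smooth}
M\big(\psi\cdot b(\phi_k)\big)\ \hbox{ is smooth}\qquad(k\neq i)
\end{equation}
for every smooth $\psi$ and every distribution $b$ of one variable.

\begin{St}\label{ridge}
On a smaller $U$ we have $w=\sum_i\rho_i\,a_i(\phi_i)+q$, where the $a_i$ belong to $L^3$ and $q$ is continuous.
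\end{St}

{\sl Proof.} We use microlocal elliptic regularity in the Sobolev spaces $W^{k,3}$. If the principal symbol of an operator $A$ of order $l$ is nonzero at $(x,\xi)$, and $Av\in W^{k,3}$ near $x$, then $v$ is microlocally in $W^{k+l,3}$ at $(x,\xi)$. This follows from the microlocal parametrix and the $L^p$ continuity of pseudodifferential operators \cite{T}.

Fix $x_*\in U$ and let $v=w/\rho_i$. By (\ref{normal}), $E_i\pa_tv\in W^{2-m,3}$ near $x_*$. So $\pa_tv$ is microlocally in $W^{1,3}$ at $(x_*,\pm dy)$. Cut $v$ off away from $x_*$. Let $\Psi$ be a Fourier multiplier of order zero in $(t,y)$, with a real even symbol supported in a narrow cone around $\pm dy$ and equal to $1$ for large frequencies in a narrower one. Then $\Psi v\in L^3$, and $\pa_t\Psi v=\Psi\pa_tv$ belongs to $W^{1,3}$ near $x_*$. Put $a_i=M\Psi v$. Integration in $t$ gives $\Psi v-a_i(y)\in W^{1,3}$ near $x_*$.

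Thus $w-\rho_ia_i(\phi_i)$ is microlocally in $W^{1,3}$ at $(x_*,\pm d\phi_i)$. In all other directions $\rho_ia_i(\phi_i)$ is microlocally smooth. In noncharacteristic directions $w$ is microlocally in $W^{m,3}$. Hence $q=w-\sum\rho_ia_i(\phi_i)$ is in $W^{1,3}$ near $x_*$, and so is continuous there. \fin

\begin{St}\label{negl}
There are negligible functions $n_i$ of one variable such that $w=\sum_i\rho_i\,n_i(\phi_i)$.
\end{St}

{\sl Proof.} By (\ref{smooth}), on each small rectangle $a_i$ differs from $M(w/\rho_i)$ by a continuous function. So $a_i$ is locally bounded. Let $Y$ be the set where $w$ has essential limit $0$. Taking smaller and smaller rectangles around $x\in Y$, we see that $a_i$ has an essential limit at $\phi_i(x)$. Therefore the $G_\delta$ set $Y_i$ where $a_i$ has an essential limit $\tilde a_i$ is dense in the interval $\phi_i(U)$. The function $\tilde a_i$ is continuous on $Y_i$, and
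\begin{equation}\label{gen}
\sum_k\rho_k(x)\,\tilde a_k(\phi_k(x))+q(x)=0\qquad(x\in Y).
\end{equation}

Let $y^0\in\phi_i(U)$. On the curve $\{\phi_i=y^0\}$ the other $\phi_k$ are local coordinates. By Baire's theorem this curve contains a point $x^0$ with $\phi_k(x^0)\in Y_k$ for all $k\neq i$. By (\ref{gen}), $\tilde a_i(\phi_i(x))$ has a limit as $x\to x^0$ in $Y$. For every neighborhood $U'$ of $x^0$, the set $\phi_i(Y\cap U')$ is dense in a neighborhood of $y^0$. Since $\tilde a_i$ is continuous on $Y_i$, it has a limit at $y^0$.

So $\tilde a_i$ extends continuously to $\phi_i(U)$, and $n_i=a_i-\tilde a_i$ is negligible. The function $w-\sum\rho_in_i(\phi_i)$ is continuous and negligible, hence zero. \fin

By (\ref{normal}) and Statement \ref{negl},
$$g=\sum_i\sum_{l=0}^{m-2}r_{il}\,n_i^{(l)}(\phi_i).$$
Shrink $U$ so that each $r_{il}$ vanishes either identically or nowhere. Suppose that $r_{il}\neq0$ for some $i$ and some $l\geq1$, and take the largest such $l$. Apply $M$ and use (\ref{smooth}). We find that $n_i$ solves a linear ordinary differential equation of order $l$ with smooth coefficients, nonvanishing leading coefficient $Mr_{il}$, and locally bounded right-hand side. Then $n_i$ is continuous, hence zero. Consequently $g=\sum_ir_{i0}\,n_i(\phi_i)$ is negligible, which contradicts $g\geq1$. Preclosedness follows from Proposition \ref{ghost}.
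\medskip

iii) All characteristics are simple, so the case $n=2$ follows from ii). Let $n\geq3$, and suppose that there are only finitely many ray directions at $x_*$. Then each component of the characteristic cone has a constant normal. It is therefore open in a hyperplane through $0$, on which $p(x_*,\cdot)$ vanishes. There are at least two such hyperplanes, since $m\geq2$. A nonzero covector in their intersection is a characteristic that is not simple. This contradiction shows that i) applies. \fin

\section{Second order operators in $C_{cm}$.}

Let $L=\sum a_{kl}\pa_k\pa_l+\sum b_k\pa_k+c$, with smooth real coefficients. Denote by $\Omega_\pm$ the open set where the symmetric matrix $(a_{kl})$ has eigenvalues of both signs.

\begin{Th}\label{second}
The following assertions are equivalent.
\begin{enumerate}[i)]
\item $L$ is preclosed on every bounded open $X$ with $\cl X\subset\Omega$.
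\item $L$ is preclosed on every ball $X$ with $\cl X\subset\Omega$.
\item Near each point of $\Omega_\pm$ there are smooth coordinates in which $L$ contains derivatives with respect to the first two variables only.
\end{enumerate}
\end{Th}

{\sl Proof.} Clearly i) implies ii).
\medskip

ii) $\Rightarrow$ iii). An indefinite quadratic form of rank at least $3$ has infinitely many ray directions. By Theorem \ref{rays} the rank of $(a_{kl})$ is therefore $2$ throughout $\Omega_\pm$. Locally the principal symbol is a product of two independent linear forms, and
\begin{equation}\label{two}
L=AB+Z+c=BA+(Z+[A,B])+c,
\end{equation}
with smooth vector fields $A,B,Z$. If $[A,B]$ and $Z$ lie in the span of $A,B$ at all points, the Frobenius theorem gives iii). Otherwise one of two cases occurs. In each we choose coordinates $(t,y_1,\ldots,y_{n-1})$ near a point $x_*$, with $B=\pa_t$ and $Ay_1\neq0$, and we put
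$$\alpha=Ay_2/Ay_1,\qquad\beta_1=Zy_1/Ay_1,\qquad\beta_2=Zy_2/Ay_1 .$$

{\sl Case 1: $[A,B]$ lies in the span everywhere, but $Z$ does not at $x_*$.} Take $y_2$ to be a common first integral of $A$ and $B$. It can be chosen so that $\alpha\equiv0$ and $\beta_2(x_*)>0$.

{\sl Case 2: $[A,B]$ is outside the span at $x_*$.} Take a covector $\omega$ at $x_*$ with $\omega(A)=\omega(B)=0$ and $\omega([B,A])=1$. Exchanging $A$ and $B$ in (\ref{two}) replaces $Z$ by $Z+[A,B]$ and $\omega$ by $-\omega$. Since
$$\omega(Z)+(-\omega)(Z+[A,B])=1,$$
we may assume that $\omega(Z)>0$. Choose the coordinates so that $dy_2=\omega$ and $Ay_1=1$ at $x_*$. At this point $\alpha=0$, $\pa_t\alpha=[B,A]y_2=1$ and $\beta_2>0$.

In both cases we can take a small closed box around $x_*$ in which $\beta_2(x)-\alpha(x^0)\beta_1(x)>0$ for all $x$ and $x^0$. In Case 2 we also require $\pa_t\alpha>0$ there. Let $X$ be a ball inside the box, let $\mu,\tau$ satisfy (\ref{dual}) for all smooth $u$, and let $x^0=(t^0,y^0)\in X$. On the $t$-line $\gamma$ through $x^0$ put
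$$\tilde\alpha=\alpha-\alpha(x^0),\qquad z=\beta_2-\alpha(x^0)\beta_1>0 .$$

For small real $\kappa$ use the phase $\phi=y_1+\kappa(y_2-\alpha(x^0)y_1)$. We have $B\phi=0$, $A\phi\neq0$ and $L_1=(A\phi)\pa_t+Z\phi$. Statement \ref{wkb} gives
\begin{equation}\label{amp}
\int_\gamma a_\kappa\,d\mu=0,\qquad a_\kappa(t)=\exp\Big(-\int_{t^0}^t\frac{\beta_1+\kappa z}{1+\kappa\tilde\alpha}\,dt'\Big).
\end{equation}
Since $\tilde\alpha$ is real, the first integral is holomorphic in $\kappa$ on the union of the upper half-plane and a disc around $0$. So (\ref{amp}) also holds for $\kappa=i\lambda$, $\lambda>0$.

In Case 1, $a_{i\lambda}(t)=a_0(t)\exp(-i\lambda\int_{t^0}^tz\,dt')$. The averages of these functions in $\lambda$ converge boundedly to the indicator of $\{t^0\}$. In Case 2,
$$-\log|a_{i\lambda}(t)|=\int_{t^0}^t\frac{\beta_1\,dt'}{1+\lambda^2\tilde\alpha^2}+\int_{t^0}^t\frac{\lambda^2z\tilde\alpha\,dt'}{1+\lambda^2\tilde\alpha^2}.$$
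The first term is bounded. The second is nonnegative, because $\tilde\alpha(t')$ has the sign of $t'-t^0$. For $t\neq t^0$ it increases, as $\lambda\to\infty$, to $\int_{t^0}^tz/\tilde\alpha\,dt'=+\infty$. So $a_{i\lambda}$ itself converges boundedly to the indicator of $\{t^0\}$.

In either case $\mu(\{x^0\})=0$. By Theorem \ref{peak}, $L$ is not preclosed on $X$, contrary to ii).
\medskip

iii) $\Rightarrow$ i). Suppose that $L$ is not preclosed on $X$, and take $U$ from Proposition \ref{ghost}. If $U$ meets $\Omega_\pm$, then by iii) we obtain a ghost on a two-dimensional slice. The induced operator is strictly hyperbolic there, and this contradicts Theorem \ref{rays} ii).

So $(a_{kl})$ is semidefinite at each point of $U$. On a smaller open set it has constant rank and constant sign. Then $\pm(a_{kl})$ has a smooth square root, and
$$\pm(L-c)=P:=V_1^2+\cdots+V_n^2+V_0$$
for smooth vector fields $V_k$. On a still smaller open set, the Lie algebra generated by the $V_k$ spans a subspace of constant dimension $d$ at each point. If $d=0$, then $Lw=cw$ is negligible whenever $w$ is, and there is no ghost.

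Let $d\geq1$. By the Frobenius theorem and Proposition \ref{ghost}, there is a ghost $w$ on a $d$-dimensional slice to which the $V_k$ are tangent. On this slice the $V_k$ and their brackets span the tangent space, so $P$ is hypoelliptic by H\"ormander's theorem \cite{H}. Also $g=Pw$ is bounded. We show that $w$ is continuous, which is the desired contradiction. (This could also be deduced from the H\"older estimates of \cite{RS}.)

Fix a point $x^0$ of the slice. Some $V_k$ is nonzero at $x^0$, so there is a smooth $\psi$ with $P\psi(x^0)=2$. On a small ball $D$ around $x^0$ in the slice we have $(P+\delta\Delta)\psi\geq1$ for all small $\delta>0$. Solve $(P+\delta\Delta)v_\delta=g$ in $D$, with $v_\delta=0$ on $\pa D$. Existence and the maximum principle \cite[Theorems 9.15 and 9.1]{GT} give a solution with
$$|v_\delta|\leq\|g\|_\infty\,{\rm osc}_D\,\psi .$$
A weak-$*$ limit point $v$, as $\delta\to0$, obeys the same bound and $Pv=g$. Then $w-v$ is smooth. So the essential oscillation of $w$ at $x^0$ is at most $2\|g\|_\infty\,{\rm osc}_D\,\psi$, which tends to zero as $D$ shrinks. \fin

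\begin{Rq}{\rm
Thus all first order scalar operators, all degenerate elliptic operators of second order, and all second order operators in the plane, including those of mixed type, are preclosed. For the fields $A=\pa_1$ and $B=\pa_2+x_1\pa_3$ in $\R^3$, the operator $A^2+B^2$ is preclosed. On the other hand, no choice of lower order terms makes $AB$ or $A^2-B^2$ preclosed on all balls.}
\end{Rq}

\section{Constant coefficients in $C_{cm}$.}

Let $\Omega=\R^n$ and $L=A(\pa)$, where $A(\xi)$ is an $N'\times N$ matrix of real homogeneous polynomials of degree $m\geq1$.

\begin{Th}\label{const}
\begin{enumerate}[i)]
\item Suppose that the rank of $A(\xi)$ is the same for all real $\xi\neq0$. If $\ker A(\xi)$ does not depend on $\xi\neq0$, then $L$ is preclosed on every $X$. Otherwise it is preclosed on no ball.
\item Suppose that $L$ is scalar and that every irreducible real factor of $A$ changes sign. If $A$ is a product of real linear forms, then $L$ is preclosed on every $X$. Otherwise it is preclosed on no ball.
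\end{enumerate}
In both negative cases the sequences in (\ref{pre}) can be chosen with $Lu_j=0$ and with $Lv_j$ equal to a fixed nonzero constant.
\end{Th}

{\sl Proof.} Let $X$ be a ball, $E$ a subspace of $\R^N$, and ${\cal U}$ the space of smooth solutions $\cl X\to E$ of $Lu=0$. Then (\ref{dual}) says that $\mu$ annihilates ${\cal U}$.

\begin{St}\label{wiener}
Let $\mu$ annihilate ${\cal U}$ and let $x^0\in X$. Let $\nu$ be a $\sigma$-finite positive measure on $\R^n$ for which every hyperplane through $0$ is null. Then $\mu(\{x^0\})$ is orthogonal to $E\cap\ker A(\xi)$ for $\nu$-almost every $\xi$.
\end{St}

{\sl Proof.} For $e\in E\cap\ker A(\xi)$ the maps $e\cos(\lambda\langle x-x^0,\xi\rangle)$ belong to ${\cal U}$. Averaging in $\lambda$ gives $\langle e,\mu(x^0+\xi^\perp)\rangle=0$. By Fubini's theorem, the set $(x^0+\xi^\perp)\setminus\{x^0\}$ is $|\mu|$-null for $\nu$-almost every $\xi$. \fin

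i) Let $E$ be the span of all the kernels $\ker A(\xi)$, $\xi\neq0$. Apply Statement \ref{wiener} with Lebesgue measure. The kernel depends continuously on $\xi\neq0$, because the rank is constant. So $\mu(\{x^0\})$ is orthogonal to $E$, and is therefore zero. If the kernel is not constant, there are $e\in E$ and $\xi$ with $A(\xi)e\neq0$. Apply Theorem \ref{peak} with $u_0=0$ and $v_0=e\langle x,\xi\rangle^m$.

If the kernel is constant, it equals $E$. Let $\pi$ be the orthogonal projection onto $E^\perp$. For a ghost $w$ we have $L\pi w=Lw$, so $\pi w$ is also a ghost. But the symbol is injective on $E^\perp$. By elliptic regularity $\pi w$ is locally in $W^{m,q}$ for every $q<\infty$, hence continuous. So there is no ghost.

ii) Let $Q$ be a nonlinear irreducible factor of $A$. Since $Q$ changes sign, its real zero set has dimension $n-1$ and contains a connected analytic hypersurface $\Sigma$. If $\Sigma$ lay in a hyperplane through $0$, then $Q$ would have a linear factor. So every such hyperplane is null for the surface measure of $\Sigma$. Statement \ref{wiener}, with $E=\R$, shows that $\mu$ has no atom in $X$. Apply Theorem \ref{peak} with $u_0=0$ and a polynomial $v_0$ such that $Lv_0=1$.

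Finally let $A(\xi)=\prod_k\langle e_k,\xi\rangle$, and let $w$ be a ghost with $Lw\geq1$. Write $D_kw=w(\cdot+\delta e_k)-w$ for a small $\delta>0$. On a smaller open set we have, almost everywhere,
$$D_1\cdots D_mw(x)=\int_{[0,\delta]^m}Lw\Big(x+\sum t_ke_k\Big)\,dt\geq\delta^m .$$
The left-hand side is negligible, a contradiction. \fin

\begin{Rq}{\rm
By i), the gradient, the Hessian, the symmetric gradient and the Cauchy--Riemann system are preclosed. For $n\geq2$ the divergence and the curl are not, although the pair $({\rm div},{\rm curl})$ is. The exterior derivative on $k$-forms, $0\leq k<n$, is preclosed only for $k=0$.

Assertion ii) covers every homogeneous hyperbolic polynomial, whatever the multiplicities. Indeed, an irreducible factor of such a polynomial has simple real roots on a generic line in the direction of hyperbolicity, and so changes sign. For the wave operator we obtain the example of the Introduction.}
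\end{Rq}

\section*{Appendix. The metric $s$ between interlaced functions.}

Let $X$ be a ball, and let $a\leq b$ be continuous functions on $\cl X$. Call the pair $(a,b)$ {\sl $\ep$-interlaced} if for every $x\in\cl X$ there are $x',x''\in\cl X$ within $\ep$ of $x$ such that
$$a(x')\geq b(x)-\ep,\qquad b(x'')\leq a(x)+\ep .$$
For a continuous $a$ we have
$$a_k^-(x)=\inf_y\,(a(y)+k\|x-y\|),\qquad a_k^+(x)=\sup_y\,(a(y)-k\|x-y\|).$$
These functions converge uniformly to $a$, at a rate that depends only on a bound for $a$ and on its modulus of continuity. Interlacing alone does not bound the distance $s(a,b)$, but two nested interlaced pairs are enough.
\medskip

\noindent{\bf THEOREM A1} {\sl Let $a\leq a'\leq b'\leq b$, where $(a,b)$ is $\ep$-interlaced and $(a',b')$ is $\ep'$-interlaced. Let $K$ be an integer such that $a_K^-\geq a-\ep$ and $b_K^+\leq b+\ep$. Then any $f,g\in C_{cm}(X,\R)$ lying between $a'$ and $b'$ satisfy}
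$$s(f,g)\leq\max\{(K+1)\ep',\ 4\ep\}.$$

{\sl Proof.} Let $k\leq K$. The formulas above and the interlacing of $(a',b')$ give $(b')_k^\pm\leq(a')_k^\pm+(k+1)\ep'$. Both $f_k^\pm$ and $g_k^\pm$ lie between $(a')_k^\pm$ and $(b')_k^\pm$. Hence $h(f_k^\pm,g_k^\pm)\leq(K+1)\ep'$.

Let $k\geq K$. Then
$$a-\ep\leq f_K^-\leq f_k^-\leq f_k^+\leq f_K^+\leq b+\ep,$$
and the same holds for $g$. Let $\varphi,\psi$ be any two continuous functions between $a-\ep$ and $b+\ep$, and let $x\in\cl X$. At the points $x',x''$ given by the interlacing of $(a,b)$ we have
$$\psi(x')\geq\varphi(x)-3\ep,\qquad\psi(x'')\leq\varphi(x)+3\ep .$$
So $|\psi(y)-\varphi(x)|\leq3\ep$ at some point $y$ of the segment $[x',x'']$, and $\|y-x\|\leq\ep$. By symmetry $h(\varphi,\psi)\leq4\ep$. Apply this to $f_k^\pm$ and $g_k^\pm$. \fin

\end{document}
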